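# A Short Convergence Proof for an Inertial Method for Split Variational Inclusion Problems and Fixed Point Problems for Nonexpansive Semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nwawuru and Chukwuemeka proposed an inertial, self-adaptive method for finding, in real Hilbert spaces, a solution of a split variational inclusion that is fixed by a nonexpansive semigroup. We give a short, self-contained proof that, if such a solution exists, the method converges strongly to the one of least norm. As in their theorem, the anchor weights satisfy $\beta_n\to0$ and $\sum\beta_n=\infty$, the inertial terms are $o(\beta_n)$, and the stepsizes and relaxation weights are bounded away from zero. Their statement omits a condition on the averaging times $t_n$, although their proof uses $t_n\to\infty$. We show that some condition is necessary, and we assume only the weaker one $\beta_n/t_n^2\to0$. The proof needs no preliminary boundedness estimate, no asymptotic regularity, no ergodic lemma and no division into cases.

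**Keywords:** Split variational inclusion problem, Nonexpansive semigroup, Inertial method, Minimum-norm solution.

**MSC2010:** 47H09, 47H20, 47J25.

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces carrying maximal monotone operators $B_1,B_2$. Let $A:H_1\to H_2$ be bounded and linear, and let $T=\{T(s):s\ge0\}$ be a nonexpansive semigroup on $H_1$. The problem considered here is to find $x^*\in H_1$ with

$$0\in B_1(x^*),\qquad 0\in B_2(Ax^*),\qquad T(s)x^*=x^*\quad\text{for all }s\ge0. \tag{1.1}$$

The first two conditions form the split variational inclusion problem. It contains the split feasibility problem of Censor and Elfving [2] and is a special case of a problem of Moudafi [3]. Byrne et al. [4] proved weak convergence of the resolvent iteration

$$x_{n+1}=J_\lambda^{B_1}\big(x_n+\gamma A^*(J_\lambda^{B_2}-I)Ax_n\big),\qquad 0<\gamma<2/\|A\|^2. \tag{1.2}$$

Kazmi and Rizvi [5] added a fixed point constraint and obtained strong convergence by a viscosity step. López et al. [6] gave stepsizes for split feasibility that do not involve $\|A\|$, and Che and Li [7] treated (1.1) with stepsizes of this kind.

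Nwawuru and Chukwuemeka [1] combined (1.2) with an inertial step, a Halpern anchor [8] at the origin, and means of the semigroup over intervals $[0,t_n]$. Halpern iterations with such means go back to Shimizu and Takahashi [9]. The main theorem of [1], Theorem 4.1, asserts strong convergence to a solution of (1.1), which its proof identifies as the solution of least norm.

**Remark 1.1.** No condition on $t_n$ is stated in [1], but the passage from (4.25) to (4.26) there uses an ergodic lemma that requires $t_n\to\infty$. With no condition at all the assertion is false (Example 5.1). We prove it whenever $\beta_n/t_n^2\to0$. This covers $t_n\to\infty$, and more generally $\inf t_n>0$.

The argument in [1] starts with boundedness. It then treats asymptotic regularity, weak cluster points and strong convergence within the two-case scheme of Maingé [10]. It also has gaps. For instance, the left side of (4.23) there is nonpositive, so (4.24) does not follow from it.

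There are two standard ways to shorten arguments of this type. The lemma of Saejung and Yotkaew [11] absorbs the two cases, but leaves the estimates on the iterates to be proved. The theorem of Aoyama, Kimura and Kohsaka [12], used by Aoyama [13] to simplify related proofs, gives convergence of Halpern iterations for strongly quasinonexpansive sequences of maps. Under the hypotheses of [1], however, the iteration maps need not form such a sequence (Example 5.2).

Our proof uses neither result. It rests on two observations.

1. The iterate $x_{n+1}$ is an average of the origin, the inertial point and a piece of an orbit of $T$. The variance identity for this average controls the semigroup. It also shows that only indices with $\|x_{n+1}\|$ below the least norm of a solution need attention, and along these indices boundedness is automatic.
2. Step $n$ yields an inclusion residual at $x_n$ and a semigroup residual at $x_{n+1}$. If the former is subtracted from the squared error, the resulting recursion contains both residuals at the same point. Hence $x_{n+1}-x_n$ never has to be estimated.

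The individual tools are known. Variance identities for means are classical in nonlinear ergodic theory; see [9, 14]. Suzuki showed that means over a fixed interval suffice to find common fixed points [15], and he used subdivision of time as in our Lemma 2.2 [16]. Lemma 2.1 is Browder's demiclosedness principle, with Opial's argument [17]. Step III is the argument of Xu's lemma [18], for sequences of either sign as in [19, Lemma 2.12]. Dividing residuals by $\beta_n$ so that this lemma applies is also a known device for Halpern-type methods.

Section 2 proves two elementary lemmas. Section 3 states the assumptions and the algorithm, and Section 4 proves convergence. Section 5 gives the two examples, and Section 6 concludes.

## 2 Preliminaries

Let $H$ be a real Hilbert space. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. A map $N:H\to H$ is *nonexpansive* if $\|Nx-Ny\|\le\|x-y\|$ for all $x,y$. Its fixed point set is then closed and convex [20].

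**Definition 2.1.** A *nonexpansive semigroup* on $H$ is a family $\{T(s):s\ge0\}$ of nonexpansive maps such that $T(0)=I$, $T(s+h)=T(s)T(h)$, and each orbit $s\mapsto T(s)x$ is continuous.

**Definition 2.2.** For a maximal monotone operator $B$ on $H$ and $\lambda>0$, the *resolvent* is $J=J^B_\lambda=(I+\lambda B)^{-1}$.

The resolvent is an everywhere defined nonexpansive map whose fixed points are the zeros of $B$ [20]. If $0\in B(z)$, monotonicity gives $\langle x-Jx,Jx-z\rangle\ge0$. We use this in the two equivalent forms

$$\langle Jx-x,x-z\rangle\le-\|Jx-x\|^2,\qquad \|Jx-z\|^2\le\|x-z\|^2-\|Jx-x\|^2. \tag{2.1}$$

If $x$ is the mean of a compactly supported probability measure $\mu$ on $H$, then for every $p\in H$ we have the variance identity

$$\|x-p\|^2=\int\big(\|v-p\|^2-\|v-x\|^2\big)\,d\mu(v). \tag{2.2}$$

Indeed, the integrand equals $\|x-p\|^2+2\langle v-x,x-p\rangle$.

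**Lemma 2.1.** *If $N:H\to H$ is nonexpansive, $z_k\rightharpoonup q$ and $z_k-Nz_k\to0$, then $Nq=q$.*

**Proof.** The sequence $\{z_k\}$ is bounded and $\|z_k-Nq\|\le\|z_k-q\|+o(1)$. Hence

$$\|q-Nq\|^2+2\langle z_k-q,q-Nq\rangle=\|z_k-Nq\|^2-\|z_k-q\|^2\le o(1).$$

Let $k\to\infty$. $\square$

**Lemma 2.2.** *Let $T$ be a nonexpansive semigroup on $H$. For $x,u\in H$ and $t>0$, put $V=\frac1t\int_0^t\|T(s)u-x\|^2\,ds$. Then*

$$\|T(h)x-x\|\le4\,(1+2h/t)\sqrt V\qquad\text{for all }h>0.$$

**Proof.** Inserting the point $T(s+h)u=T(h)T(s)u$ gives

$$\|T(h)x-x\|\le\|T(s)u-x\|+\|T(s+h)u-x\|.$$

For $h\le t/2$, average over $s\in[0,t/2]$ and apply the Cauchy–Schwarz inequality:

$$\|T(h)x-x\|\le\frac4t\int_0^t\|T(s)u-x\|\,ds\le4\sqrt V.$$

For general $h$, take $m=\lceil2h/t\rceil$. Then $h/m\le t/2$, and $T(h)=T(h/m)^m$ gives $\|T(h)x-x\|\le m\|T(h/m)x-x\|\le4m\sqrt V$. $\square$

## 3 The Main Result

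**Assumption 3.1.** The spaces and operators are as in (1.1), and the solution set $\Phi$ of (1.1) is nonempty.

Fix $\lambda>0$ and write $J_i=J_\lambda^{B_i}$. Then $\Phi$ consists of the points $x$ with $J_1x=x$, $J_2Ax=Ax$ and $T(s)x=x$ for all $s$. It is therefore closed and convex, and it has a unique element $P_\Phi0$ of least norm.

**Assumption 3.2.** The constants $a,\gamma$ and the sequences $\{\beta_n\},\{\theta_n\},\{\varepsilon_n\},\{t_n\}$ are positive, and:

1. $\beta_n\to0$ and $\sum_n\beta_n=\infty$;
2. $a\le\theta_n\le1-\beta_n$;
3. $\varepsilon_n/\beta_n\to0$;
4. $\beta_n/t_n^2\to0$.

**Algorithm 3.3** (after [1]). Start from any $x_0,x_1\in H_1$. For $n\ge1$, choose $\alpha_n\ge0$ with $\alpha_n\|x_n-x_{n-1}\|\le\varepsilon_n$, and set

$$\begin{cases}
w_n=x_n+\alpha_n(x_n-x_{n-1}),\\[2pt]
r_n=(J_2-I)Aw_n,\qquad y_n=w_n+\gamma_nA^*r_n,\qquad u_n=J_1y_n,\\[2pt]
x_{n+1}=(1-\theta_n-\beta_n)w_n+\dfrac{\theta_n}{t_n}\displaystyle\int_0^{t_n}T(s)u_n\,ds,
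\end{cases} \tag{3.1}$$

where the stepsize satisfies

$$\gamma_n\ge\gamma,\qquad\gamma_n\|A^*r_n\|^2\le\|r_n\|^2. \tag{3.2}$$

**Remark 3.4.** Every choice of $\alpha_n,\beta_n,\theta_n,\varepsilon_n,\gamma_n$ allowed in [1] is allowed here.

(a) The rule in [1] is $\epsilon<\gamma_n<\|r_n\|^2/\|A^*r_n\|^2-\epsilon$, which implies (3.2) with $\gamma=\epsilon$. When $A^*r_n=0$ the quotient is undefined, but then $\gamma_n$ has no effect on the iteration.

(b) The further conditions of [1] on the inertial parameters, namely $\alpha_n\le(n-1)/(n+\alpha-1)$ and $0<\liminf\alpha_n<\limsup\alpha_n<1$, are not needed.

## 4 Convergence Analysis

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, every sequence $\{x_n\}$ generated by Algorithm 3.3 converges strongly to $p=P_\Phi0$.*

**Proof.** Define the two residuals

$$R_n=\gamma_n\|r_n\|^2+\|y_n-u_n\|^2,\qquad V_n=\frac1{t_n}\int_0^{t_n}\|T(s)u_n-x_{n+1}\|^2\,ds,$$

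and put

$$d_n=\|x_n-p\|^2-aR_n,\qquad e_n=2(\varepsilon_n/\beta_n)^2.$$

Note that $e_n\to0$.

**Step I: A recursion for $d_n$.** By (3.2),

$$\|y_n-w_n\|^2\le\gamma_n\|r_n\|^2\le R_n. \tag{4.1}$$

The first form of (2.1) gives $\langle r_n,Aw_n-Ap\rangle\le-\|r_n\|^2$, so

$$\|y_n-p\|^2=\|w_n-p\|^2+2\gamma_n\langle r_n,Aw_n-Ap\rangle+\|y_n-w_n\|^2\le\|w_n-p\|^2-\gamma_n\|r_n\|^2.$$

The second form of (2.1) then gives, for all $s\ge0$,

$$\|T(s)u_n-p\|^2\le\|u_n-p\|^2\le\|w_n-p\|^2-R_n. \tag{4.2}$$

The point $x_{n+1}$ is the mean of the probability measure with mass $\beta_n$ at $0$, mass $1-\theta_n-\beta_n$ at $w_n$, and mass $\theta_n$ on the points $T(s)u_n$, with $s$ uniform in $[0,t_n]$. Apply (2.2) to this measure, drop the term containing $-\|w_n-x_{n+1}\|^2$, and use (4.2):

$$\|x_{n+1}-p\|^2\le\beta_n\big(\|p\|^2-\|x_{n+1}\|^2\big)+(1-\beta_n)\|w_n-p\|^2-\theta_n(R_n+V_n).$$

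Since $\|w_n-x_n\|\le\varepsilon_n$, Young's inequality gives

$$(1-\beta_n)\|w_n-p\|^2\le(1-\beta_n)\Big[\big(1+\tfrac{\beta_n}2\big)\|x_n-p\|^2+\big(1+\tfrac2{\beta_n}\big)\varepsilon_n^2\Big]\le\big(1-\tfrac{\beta_n}2\big)\|x_n-p\|^2+\beta_ne_n.$$

As $\theta_n\ge a\ge(1-\beta_n/2)a$, the last two displays yield

$$\|x_{n+1}-p\|^2\le\big(1-\tfrac{\beta_n}2\big)d_n+\beta_n\big(\|p\|^2-\|x_{n+1}\|^2+e_n\big)-aV_n. \tag{4.3}$$

Subtracting $aR_{n+1}$ from both sides, we obtain

$$d_{n+1}\le\big(1-\tfrac{\beta_n}2\big)d_n+\beta_nc_n,\qquad c_n:=\|p\|^2-\|x_{n+1}\|^2+e_n-\frac{a(V_n+R_{n+1})}{\beta_n}. \tag{4.4}$$

**Step II: $\limsup c_n\le0$.** Otherwise, since $e_n\to0$, there is $\delta>0$ such that

$$\|x_{n+1}\|^2+\frac{a(V_n+R_{n+1})}{\beta_n}\le\|p\|^2-\delta$$

for infinitely many $n$. In this step $n$ runs through these indices only. Along them $x_{n+1}$ is bounded, and $V_n$ and $R_{n+1}$ are $O(\beta_n)$. Passing to a subsequence, we may assume $x_{n+1}\rightharpoonup q$. Weak lower semicontinuity of the norm gives $\|q\|<\|p\|$.

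We have $\|w_{n+1}-x_{n+1}\|\le\varepsilon_{n+1}\to0$ and $R_{n+1}\to0$. With (4.1), this gives $y_{n+1}\rightharpoonup q$ and $Aw_{n+1}\rightharpoonup Aq$. Moreover,

$$\gamma\|J_2Aw_{n+1}-Aw_{n+1}\|^2+\|J_1y_{n+1}-y_{n+1}\|^2\le R_{n+1}\to0.$$

For each fixed $h>0$, Lemma 2.2 gives

$$\|T(h)x_{n+1}-x_{n+1}\|=O\big(\sqrt{\beta_n}+\sqrt{\beta_n}/t_n\big)\to0.$$

By Lemma 2.1, $J_1q=q$, $J_2Aq=Aq$ and $T(h)q=q$ for all $h>0$. Thus $q\in\Phi$, which contradicts the minimality of $\|p\|$.

**Step III: $x_n\to p$.** Given $\delta>0$, choose $m$ such that $c_n\le\delta/2$ for all $n\ge m$. For these $n$, (4.4) gives $d_{n+1}-\delta\le(1-\beta_n/2)(d_n-\delta)$. Hence

$$d_{n+1}-\delta\le(d_m-\delta)\prod_{k=m}^n\big(1-\tfrac{\beta_k}2\big).$$

The product tends to $0$ because $\sum\beta_k=\infty$. As $\delta$ was arbitrary, $\limsup d_n\le0$. Finally, (4.3) gives

$$\|x_{n+1}-p\|^2\le\max\{d_n,0\}+\beta_n\big(\|p\|^2+e_n\big)\to0.\qquad\square$$

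## 5 Examples

The two examples justify statements made in the introduction and are not used in the proof. In both, $H_1=H_2$, $A=I$ and $B_1=B_2=0$, so that $u_n=w_n$ whatever the stepsize.

**Example 5.1** (Some condition on $t_n$ is necessary). On $\mathbb R$, let $T(s)x=\min\{x+s,2\}$ for $x\le2$ and $T(s)x=x$ for $x\ge2$. This is a nonexpansive semigroup, and $\Phi=[2,\infty)$. Take

$$\beta_n=\frac1{n+3},\qquad\theta_n=\frac12,\qquad\varepsilon_n=\beta_n^2,\qquad t_n=4\beta_n,\qquad x_0=x_1=1.$$

If $x_{n-1}=x_n=1$, then $u_n=w_n=1$. Since $t_n\le1$,

$$x_{n+1}=\Big(\frac12-\beta_n\Big)+\frac12\Big(1+\frac{t_n}2\Big)=1.$$

So $x_n=1\notin\Phi$ for all $n$, although conditions 1–3 of Assumption 3.2 hold. The $\alpha_n$ have no effect here and can be chosen to meet the conditions in Remark 3.4(b).

**Example 5.2** (The iteration maps need not form a strongly quasinonexpansive sequence). Regard the elements of $L^2[0,1)$ as $1$-periodic functions, and for $0\le\xi<1$ put

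$$(T(s)f)(\xi)=\begin{cases}f(\xi-s),&\xi\ge s,\\ |f(\xi-s)|,&\xi<s.\end{cases}$$

Thus values travel round a circle and are replaced by their absolute values on passing $0$. This is a nonexpansive semigroup that fixes the zero function. The iteration (3.1) reads $x_{n+1}=(1-\beta_n)Q_nw_n$, where

$$Q_nf=\frac1{1-\beta_n}\Big[(1-\theta_n-\beta_n)f+\frac{\theta_n}{t_n}\int_0^{t_n}T(s)f\,ds\Big].$$

Let $t_n\to\infty$ and $\theta_n\to1$, as [1] permits, and let $f\equiv-1$. Then $T(s)f=-f$ for $s\ge1$, so $Q_nf\to-f$. Consequently

$$\|f\|-\|Q_nf\|\to0,\qquad\|f-Q_nf\|\to2.$$

For a strongly quasinonexpansive sequence fixing $0$, the first limit would by definition force $\|f-Q_nf\|\to0$. So the general theorem of [12], as stated in [13, Theorem 5.3], does not apply to $\{Q_n\}$.

## 6 Conclusion

The convergence theorem of [1] follows from the single recursion (4.4) and one weak compactness argument. The proof covers the whole parameter range of [1], including relaxation weights $\theta_n$ that approach $1$. It uses no condition on $\alpha_n$ beyond $\alpha_n\|x_n-x_{n-1}\|=o(\beta_n)$, and it weakens the implicit hypothesis $t_n\to\infty$ to $\beta_n/t_n^2\to0$. We do not claim that this last condition is the weakest possible.
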